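\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\SP}{\mathit{SP}}
\newcommand{\MF}{\mathit{MF}}
\newcommand{\CSP}{\overline{\mathit{SP}}}
\newcommand{\calc}{\mathcal C}
\newcommand{\caln}{\mathcal N}
\newcommand{\calz}{\mathcal Z}
\newcommand{\veps}{\varepsilon}
\newcommand{\proof}{\noindent{\em Proof. }}
\newcommand{\QED}{\hfill$\square$\medskip}

\title{Closed Stationary Point Sets:\\
A Complete Topological Classification\\
for Any Number of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify, up to local homeomorphism, the closures of stationary point sets of generic
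parametric optimization problems. The numbers of variables, parameters, equality constraints
and inequality constraints are arbitrary. Eight explicit series of normal forms suffice.
We determine which of them occur for a given problem size and which of them are homeomorphic.

In particular, the closure is a manifold with boundary precisely at those points where the cone of
Fritz John multipliers is pointed or a line.

Behind the classification is the fact that a single inequality constraint already produces every
topological type. If the total feasible set is compact, this holds globally as well.
\end{abstract}

\section{Introduction}

For $y\in\R^p$ we consider the problem of minimizing $f(\cdot,y)$ on
\[
M(y)=\{x\in\R^n \mid g_i(x,y)\le 0,\ i=1,\dots,m_\le,\quad h_j(x,y)=0,\ j=1,\dots,m_=\}.
\]
The data $(f,g,h)$ are of class $C^\infty$, and the space of data carries the Whitney topologies.
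A {\em (Fritz John) multiplier} at a feasible pair $(x,y)$ is a vector $(\mu,\lambda)\neq0$ with
$\mu\ge0$, $\mu_ig_i(x,y)=0$ for $i\ge1$, and
\[
\mu_0D_xf+\sum\nolimits_i\mu_iD_xg_i+\sum\nolimits_j\lambda_jD_xh_j=0 .
\]
The pairs having a multiplier with $\mu_0>0$ form the {\em stationary point set} $\SP$.
Those having one with $\mu_0=0$ form the set $\MF$, where the Mangasarian Fromovitz constraint
qualification (MFCQ) fails. For generic data, the closure $\CSP$ equals $\SP\cup\MF$.
We assume
\[
d:=n-m_=\ge1 ;
\]
the remaining case is trivial, see Remark \ref{rem:d}.

What does $\CSP$ look like for generic data? For $p=1$ this is answered by the work of Kojima and
Hirabayashi \cite{KH} and by the five types of Jongen, Jonker and Twilt \cite{JJT1}: it is a curve
with boundary. For arbitrary $p$, after earlier work of Schecter \cite{Sch}, G\"unzel proved that
$\SP\setminus\MF$ is a topological manifold \cite{G1}. In \cite{G2} he showed that convex quadratic
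problems of the same size realize all local structures of $\SP$, and that $\CSP$ is a manifold with
boundary $\MF$ if $m_==0$. He also gave an example with one equality constraint where $\CSP$ is a cone
over a torus. This leaves open which singularities occur when $m_=>0$. The reduction to quadratic
problems does not list them, since it retains the whole configuration of active gradients, and even the
pieces of the combinatorial decomposition of $\SP$ can be stably singular \cite{GHJ}. For the
constraints alone, a smooth classification is known for $p\le4$ \cite{HHT}.

We answer the question for all problem sizes. To state the answer we need a discrete invariant and a
list of models.

First, the invariant. At a feasible pair let $V\subset\R^n$ be the span of the gradients $D_xh_j$.
We call $k:=m_=-\dim V$ the {\em corank}. The space $\R^n/V$ has dimension
\[
N:=d+k .
\]
Let $\bar a_0\in\R^n/V$ be the class of $D_xf$. Let $P\subset\R^n/V$ be the convex hull of the
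classes of those $D_xg_i$ for which $g_i$ is active. Exactly one of the eight conditions in the
following table holds, because $P$ is convex. It defines the {\em type}, and
$\omega:=(k,\mbox{type})$ is called the {\em symbol} of the pair.
\[
\begin{array}{c|l|ccc|l}
\mbox{type}&\mbox{condition}&a_0&a&\alpha&q\\ \hline
\mathrm{I}&P=\emptyset,\ \bar a_0\ne0&e_1&0&-1&Nk-d\\
\mathrm{II}&P\ne\emptyset,\ \bar a_0\ne0,\ P\cap\R\bar a_0=\emptyset&e_1&e_2&*&Nk-d+1\\
\mathrm{III}&0\notin P,\ P\cap(0,\infty)\bar a_0\ne\emptyset&e_1&(1,u)&*&Nk+k\\ \hline
\mathrm{IV}&P=\emptyset,\ \bar a_0=0&*&0&-1&Nk+k\\
\mathrm{V}&0\notin P,\ P\cap(-\infty,0)\bar a_0\ne\emptyset&e_1&(-1,u)&*&Nk+k\\
\mathrm{VI}&P\ne\emptyset,\ 0\notin P,\ \bar a_0=0&*&e_1&*&Nk+k+1\\
\mathrm{VII}&0\in P,\ \bar a_0\ne0&e_1&*&*&Nk+k+1\\
\mathrm{VIII}&0\in P,\ \bar a_0=0&*&*&*&Nk+k+N+1
\end{array}
\]
A symbol is {\em admissible} if $0\le k\le m_=$, if $k\ge1$ for the types I--III, and if
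$m_\le\ge1$ for the types other than I and IV.

Second, the models. Consider all
$(a_0,a,\alpha,B)\in\R^N\times\R^N\times\R\times\R^{N\times k}$ of the shape given in the table.
The matrix $B$, the vector $u\in\R^{N-1}$ and the starred entries are free. These tuples form an affine
space of dimension $q+d$, whose origin $0$ is the tuple with all free entries zero.
The {\em normal form} $\caln_\omega$ is the subset where $\alpha\le0$ and
\begin{equation}\label{eq:nf}
\mu_0a_0+\mu a+B\lambda=0,\qquad \mu_0\ge0,\quad\mu\ge0,\quad\mu\alpha=0
\end{equation}
has a solution $(\mu_0,\mu,\lambda)\ne0$. Requiring $\mu_0=0$ defines
$\caln_\omega^\MF\subset\caln_\omega$. We write $X_x$ for the germ of a set $X$ at $x$.

\begin{theorem}[Normal forms]\label{th:main}
Every problem size has a $C^2$-open and $C^\infty$-dense class $\calc$ of data with the
following property. If $(f,g,h)\in\calc$ and $(\bar x,\bar y)\in\CSP$ has symbol $\omega$, then $\omega$
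is admissible, $q\le p$, and the germs of pairs
\[
(\CSP,\MF)_{(\bar x,\bar y)}\qquad\mbox{and}\qquad
\bigl((\caln_\omega,\caln_\omega^\MF)\times\R^{p-q}\bigr)_0
\]
are homeomorphic. Conversely, each admissible symbol with $q\le p$ occurs for all data in some nonempty
open subset of $\calc$.
\end{theorem}

The normal forms do not depend on the number of active inequalities. To decide which of them are
homeomorphic, define the {\em level} of a point by
\[
\ell:=k-1\ \mbox{ for the types I--III},\qquad \ell:=k\ \mbox{ for the types IV--VIII}.
\]

\begin{theorem}[Classification]\label{th:class}
Fix a problem size and consider data from $\calc$.
\begin{itemize}
\item[(i)] Near one of its points, $\CSP$ is a topological manifold with (possibly empty) boundary if and
only if $\ell=0$. Its dimension is then $p$, and the point lies on the boundary if and only if MFCQ fails
and some inequality constraint is active.
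\item[(ii)] Germs of $\CSP$ at points of different levels are never homeomorphic.
\item[(iii)] Germs at two points of the same level $\ell\ge1$ are homeomorphic if and only if their types
agree, or are I and IV, or $d=1$ and they are II and VIII.
\end{itemize}
\end{theorem}

Since $q\ge k^2$, a given problem size admits at most $2+7\sqrt p$ topological types.
The multipliers, together with $0$, form a convex cone. Its lineality space has dimension $k$, and it
is the whole cone exactly for the types I--III. Thus $\ell=0$ says that this cone is pointed or a line.
For $m_==0$ the cone is always pointed, and we recover \cite[Theorem 2]{G2}, which is not used in our proofs.
The exact range of validity of the manifold property is as follows.

\begin{corollary}\label{cor:mani}
Let $1\le m_=<n$. Then $\CSP$ is a manifold with boundary for a dense set of data if and only if
$p\le n-m_=+1$. For every $p$ and all data from $\calc$, the non-manifold points form a closed
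set of dimension at most $p-(n-m_=+2)$.
\end{corollary}

The reduction to one inequality constraint also holds in the large.

\begin{theorem}[Global universality of one inequality]\label{th:global}
Let $(f,g,h)\in\calc$, $m_\le\ge1$, and let $\{(x,y)\mid x\in M(y)\}$ be compact. Then there is a
problem with the same $n$, $m_=$, $p$ and with one inequality constraint, belonging to the class $\calc$
of its size, whose pair $(\CSP,\MF)$ is homeomorphic to that of $(f,g,h)$.
\end{theorem}

The idea of the proofs is to merge two inequalities into their maximum, and to record a convex
combination of the two gradients where the values coincide. Forgetting the weight collapses arcs.
Collapsing arcs in a singular space may change its topology. In our situation, however, convexity forces
the singularities along each arc to be arranged monotonically around a center. In Section \ref{sec:arcs}
we prove that such a collapse preserves the topology.

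\section{Preliminaries (from semi-algebraic topology)}\label{sec:pre}

In this section and the next, all sets are semi-algebraic, and all mappings are semi-algebraic and
continuous. A {\em space} is a locally compact set together with a finite list of closed subsets, its
{\em marks}. An {\em isomorphism}, written $\cong$, is a homeomorphism that carries each mark onto the
corresponding one. Subsets and products with intervals inherit marks. We use three known theorems.

\begin{itemize}
\item[(F1)] {\em Triangulation.} Given a function $r$ on a compact space, there is a triangulation in
which the marks are subcomplexes and $r$ is affine on each simplex \cite[Chapter II]{Shi},
\cite[Chapter 4]{Cos}.
\item[(F2)] {\em Semi-algebraic Hauptvermutung.} If two compact polyhedra with polyhedral marks are
isomorphic, then there is a piecewise linear isomorphism between them \cite{SY}, \cite[Chapter III]{Shi}.
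\item[(F3)] {\em Generic triviality.} Let $X$ be a space and $\pi:X\to\R^j$ a mapping. For all $c$ outside
a set of dimension less than $j$ and all $x\in\pi^{-1}(c)$ we have
$X_x\cong(\pi^{-1}(c)\times\R^j)_{(x,0)}$. This is contained in Hardt's theorem \cite[Theorem 9.3.2]{BCR}.
\end{itemize}

The next three lemmas are familiar from piecewise linear topology. We prove them because we need them
with marks.

\begin{lemma}\label{lem:nbhd}
Let $A$ be a compact subset of a space $X$, and let $r\ge0$ be a function on a compact neighborhood of
$A$ with zero set $A$. For small $\delta>0$ the pair
\[
U(A):=(\{r\le\delta\},\{r=\delta\})
\]
is independent of $r$ and $\delta$, up to an isomorphism that maps $A$ onto $A$.
\end{lemma}
\proof
Restrict two such functions $r,r'$ to a common compact neighborhood and add $A$ to the marks.
By (F1), (F2) and a subdivision, we may assume that both are affine on the simplices of one complex.
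Then $A$ is the full subcomplex spanned by the vertices where they vanish. Each point near $A$, but not in
$A$, lies on a unique segment that joins, within a simplex, a point of $A$ to the opposite face.
Both functions are linear on these segments. Rescaling each segment takes $r/\delta$ to $r'/\delta'$ and
keeps every point in its open simplex.
\QED

For $A=\{x\}$ we obtain $U(A)\cong(cL,L)$, where $cL$ is the cone with vertex $x$ over the {\em link}
$L$ of $x$. Hence two germs are isomorphic if and only if their base points lie in corresponding marks and
their links are isomorphic. When dealing with a germ we discard the marks that miss the base point.
Accordingly, cones and iterated suspensions $\Sigma^{j+1}L=S^j*L$ are formed mark by mark, so that the
vertex and the sphere $S^j$ lie in all marks. The link of $(x,0)$ in $X\times\R$ is $\Sigma L$.

\begin{lemma}[Cancellation, cf.\ \cite{Mor}]\label{lem:cancel}
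Let $L,L'$ be compact spaces.
\begin{itemize}
\item[(i)] $\Sigma L\cong\Sigma L'$ implies $L\cong L'$. Consequently, a common factor $\R$ may be
cancelled from isomorphic germs.
\item[(ii)] If $u\in\Sigma L$ lies in all marks and its link is isomorphic to $L$, then some automorphism
of $\Sigma L$ maps $u$ to a pole.
\end{itemize}
\end{lemma}
\proof
Let $u\in S^j*K$ lie in all marks. If $u\in S^j$, its link is $\Sigma^jK$. Otherwise its link has the
form $\Sigma^{j+1}K''$, because $(S^j*K)\setminus S^j\cong\R^{j+1}\times K$.

(i) We use induction on $\dim L$, the case $L=\emptyset$ being clear. Write $L\cong\Sigma^iK$ and
$L'\cong\Sigma^jK'$, where neither $K$ nor $K'$ is a suspension and, say, $i\le j$. A pole of $\Sigma L$
corresponds to a point $u\in S^j*K'$ with link $L$. If $u\in S^j$, then $L\cong L'$. Otherwise
$\Sigma^iK\cong\Sigma^{j+1}K''$. The induction hypothesis then yields $K\cong\Sigma^{j+1-i}K''$, a
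contradiction.

(ii) Write $L\cong\Sigma^jK$, where $K$ is not a suspension. If $u\notin S^j$, then
$\Sigma^jK\cong\Sigma^{j+1}K''$, which contradicts (i). So $u\in S^j$, and we rotate $S^j$.
\QED

A closed subset $X$ of a space $Y$ is {\em locally collared} if
$(Y,X)_x\cong(X\times[0,\infty),X\times0)_{(x,0)}$ for all $x\in X$.

\begin{lemma}\label{lem:collar}
Let $r\ge0$ be a function on a compact space $Y$ whose zero set $X$ is locally collared. For small
$\delta>0$ there is an isomorphism $\{r\le\delta\}\to X\times[0,1]$ that maps $X$ onto $X\times0$ and
$\{r=\delta\}$ onto $X\times1$.
\end{lemma}
\proof
We follow Connelly \cite{Con}. Cover $X$ by finitely many open sets $U_i\subset X$ with open
collars $U_i\times[0,1)\to Y$ that are the identity on $U_i\times0$. Let $(\varphi_i)$ be a subordinate
partition of unity, and put $\psi_i:=\varphi_1+\dots+\varphi_i$, $\psi_0:=0$. Let $Y_i$ be obtained from $Y$ by
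attaching $\{(x,t)\mid-\psi_i(x)\le t\le0\}$ along $X$. On each extended line of the $i$-th collar, stretch
$[-\psi_{i-1}(x),\frac12]$ affinely onto $[-\psi_i(x),\frac12]$. This defines an isomorphism $Y_{i-1}\to Y_i$.
The composition maps $Y$ onto $Y\cup(X\times[-1,0])$ and $X$ onto $X\times\{-1\}$.
Now apply Lemma \ref{lem:nbhd} to the functions $r$ and $t+1$.
\QED

\section{Collapsing Arcs}\label{sec:arcs}

\begin{definition}
Let $A$ be a compact arc or a point in a space $X$. We call $z\in A$ a {\em center} of $A$ if the following
holds for each $x\in A\setminus\{z\}$: all points $x'$ of $A$ that lie between $x$ and $z$ and are
sufficiently close to $x$ satisfy $X_{x'}\cong X_x$.
\end{definition}

For instance, a radius of a closed disc has its outer end point as a center, whereas a diameter has no center.
Since marks are closed, a center lies in every mark that meets $A$.

The results of this section are modelled on Cohen's theory of transversely cellular simplicial mappings
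\cite{Coh} and its extension to polyhedra by Akin \cite{Ak1,Ak2}. Semi-algebraic mappings cannot always be
triangulated, so we give direct proofs.

\begin{lemma}\label{lem:arc}
If $z$ is a center of $A$, then $U(A)\cong U(\{z\})$.
\end{lemma}
\proof
Triangulate a compact neighborhood of $A$ such that $A$ is a full subcomplex and $z$ is a vertex. Let
$x\ne z$ be an end point of $A$, let $[x',x]$ be the last edge, and put $A':=A\setminus(x',x]$.
By induction on the number of edges, it suffices to prove $U(A)\cong U(A')$.

{\em Step 1: shortening the edge.} Let $L$ be the simplicial link of $x$, and let $L'$ be the link of $x'$
in $L$. Near an interior point of the edge, $X$ is $\R\times cL'$ and the edge is the axis
$\R\times\{\mbox{vertex}\}$. As $z$ is a center, $X$ has the same germ at $x$. Thus
$L\cong\Sigma L'$, and by Lemma \ref{lem:cancel}(ii) we may let $x'$ correspond to a pole.
So $X$ is $\R\times cL'$ near $x$ as well, and the edge is a half-axis.
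In these charts a point of the axis can be moved along the axis by compactly supported automorphisms.
Therefore the isomorphism class of the pair $(X,A'\cup[x',x''])$ is locally constant in $x''\in(x',x]$,
hence constant. We may thus replace $[x',x]$ by its first quarter.

{\em Step 2: removing the rest.} On the closed star of $x'$ use cone coordinates $(\tau,\xi)$, where
$\tau\in[0,1]$ and $\xi$ belongs to the link. Let $r'$ be affine on simplices, with value $0$ at the
vertices of $A'$ and $1$ at all others. On the star we have $r'=\tau r'(\xi)$, and we put
\[
r'':=\tau\|\xi-x\|+\max(\tau-\tfrac14,0).
\]
Define $r:=\min(r',r'',\frac14)$ on the star and $r:=\min(r',\frac14)$ elsewhere. This function is
continuous, and its zero set is the shortened arc. Let $\delta<\frac14$. On the star,
\[
\{r'\le\delta\}=\{\tau\le T'(\xi)\},\qquad\{r''\le\delta\}=\{\tau\le T''(\xi)\}
\]
with continuous functions $0<T'\le1$ and $0<T''<\frac12$. Multiplication of $\tau$ by $\max(T',T'')/T'$
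is the identity on the rays with $T'\ge\frac12$. It therefore extends by the identity to an isomorphism from
$(\{r'\le\delta\},\{r'=\delta\})$ onto $(\{r\le\delta\},\{r=\delta\})$.
\QED

Let $\rho:\tilde X\to X$ be a proper surjection of spaces that maps each mark onto the corresponding mark.
Its {\em cylinder} $\calz(\rho)$ is the image of $\tilde X\times[0,1]$ under
$(x,\veps)\mapsto(\rho(x),\veps x,\veps)$, marked by the images of the marks. Any other proper mapping with
the same fibers has an isomorphic image. The slice $\veps=0$ of the cylinder is $X$, and every other slice is
a copy of $\tilde X$.

\begin{theorem}[On collapsing arcs]\label{th:collapse}
Suppose that each fiber $\rho^{-1}(z)$ is an arc or a point and has a center $\tilde z$. Then
$X_z\cong\tilde X_{\tilde z}$ for all $z\in X$, and $X$ is locally collared in $\calz(\rho)$.
\end{theorem}
\proof
We use induction on $\dim X$, starting with $X=\emptyset$. Fix $z\in X$ and a small $\delta>0$. Let $K$ and
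$L$ be the intersections of $X$ with the closed ball and the sphere of radius $\delta$ about $z$, and let
$\tilde K,\tilde L$ be their inverse images. Since $\rho$ is proper,
$(\tilde K,\tilde L)\cong U(\rho^{-1}(z))$. By Lemma \ref{lem:arc}, $\tilde L$ is isomorphic to the link of
$\tilde z$, and
\begin{equation}\label{eq:cone}
(\tilde K,\tilde L)\cong(c\tilde L,\tilde L).
\end{equation}
Applying (F3) to $\|\rho-z\|$ gives $\tilde X_x\cong(\tilde L\times\R)_{(x,0)}$ for all $x\in\tilde L$. By
cancellation, the centers of the fibers of $\rho_L:=\rho|_{\tilde L}$ remain centers in $\tilde L$.
The induction hypothesis shows that $L$ is locally collared in $\calz(\rho_L)$. Lemma \ref{lem:collar} with
$r=\veps$, followed by a rescaling of $\veps$, gives
\begin{equation}\label{eq:cyl}
(\calz(\rho_L);L,\tilde L)\cong(L\times[0,1];L\times0,L\times1).
\end{equation}
In particular $L\cong\tilde L$. As $z$ and $\tilde z$ lie in corresponding marks,
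$X_z\cong\tilde X_{\tilde z}$.

Now compute the link of $z$ in $\calz(\rho)$ by means of the function $\max(\|\rho-z\|,\veps)$.
It is the union of a copy of $\calz(\rho_L)$ and a copy of $\tilde K$, glued along $\tilde L$. By
(\ref{eq:cone}) and (\ref{eq:cyl}) it is a cone whose base is its intersection $L$ with $X$. This is also
the link of $(z,0)$ in $(X\times[0,\infty),X\times0)$. Hence $X$ is locally collared at $z$.
\QED

\section{Proof of the Normal Form Theorem}\label{sec:proof1}

As in \cite{G2}, we first study a set in a jet space and then pull it back. Fix $n$ and $m_=$, and write
$m$ for $m_\le$. Let $J_m$ be the vector space of all
\[
\sigma=\bigl(a_0,(a_i,\alpha_i)_{i=1,\dots,m},B,\beta\bigr),\qquad
a_i\in\R^n,\ \alpha_i\in\R,\ B\in\R^{n\times m_=},\ \beta\in\R^{m_=}.
\]
With gradients written as columns, the data define the reduced jet extension
\[
\jmath:=\bigl(D_xf,(D_xg_i,g_i)_i,D_xh,h\bigr):\R^{n+p}\to J_m .
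\]
Feasibility, multipliers and symbols depend only on the jet, so we use these notions in $J_m$.
Let $X_m$ be the set of feasible jets having a multiplier, and let $X_m^\SP$, $X_m^\MF$ correspond to
$\mu_0>0$ and $\mu_0=0$. For a feasible jet we have
\begin{equation}\label{eq:crit}
\begin{array}{lcl}
\sigma\in X_m&\iff&k\ge1,\ \mbox{ or }\bar a_0=0,\ \mbox{ or }P\cap(-\infty,0]\,\bar a_0\ne\emptyset,\\[1mm]
\sigma\in X_m^\MF&\iff&k\ge1\ \mbox{ or }0\in P.
\end{array}
\end{equation}
So the symbols occurring in $X_m$ are exactly the admissible ones. The sets $X_m$ and $X_m^\MF$ are closed and
semi-algebraic. We regard $X_m$ as a space with the mark $X_m^\MF$, and $\caln_\omega$ as a space with the
mark $\caln_\omega^\MF$.

The set $X_m^\SP$ is dense in $X_m$. Indeed, given a multiplier with $\mu_0=0$, replace $a_i$ by
$a_i-\eta\mu_ia_0$ and $B$ by $B-\eta a_0\lambda^\top$, where $\eta>0$. The new jet has a multiplier with
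$\mu_0=\eta(\|\mu\|^2+\|\lambda\|^2)>0$.

\begin{lemma}\label{lem:jet}
If $\sigma\in X_m$ has symbol $\omega$, then
$(X_m)_\sigma\cong(\caln_\omega\times\R^{\dim J_m-n-q})_0$.
\end{lemma}
\proof
{\em The case $m\le1$.} Choose $m_=-k$ columns of $B$ that are independent at $\sigma$, and complete them to
a basis of $\R^n$ by constant vectors. For jets near $\sigma$, express all remaining vectors in this moving
basis and keep their last $N$ coordinates. We obtain $a_0\in\R^N$, a vector $a\in\R^N$ if $m=1$, and an
$N\times k$ matrix that vanishes at $\sigma$. Multipliers of the jet correspond bijectively to nonzero solutions of
(\ref{eq:nf}) for these reduced data. An absent or inactive inequality may be replaced by $(a,\alpha)=(0,-1)$.

Next, pass to a moving basis of $\R^N$ that starts with $(a_0,a)$ for type II, with $a_0$ for the types
I, III, V, VII, and with $a$ for type VI. For the types III and V, also divide $a$ by the modulus of its first
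coordinate. Altogether we have a smooth semi-algebraic submersion from a neighborhood of $\sigma$ in
$\{\beta=0\}$ to the affine space of the table, with $\sigma\mapsto0$. Under it, $X_m$ and $X_m^\MF$ are
the inverse images of $\caln_\omega$ and $\caln_\omega^\MF$. Its fibers have dimension
$\dim J_m-m_=-(q+d)$, which proves the claim.

{\em The step from $m-1$ to $m\ge2$.} For $w\in\R$ and $\veps\in[0,1]$ let $s$ be the minimizer of
$\frac12(s-w)^2+\sqrt{s^2+\veps^2}$, and put $t:=w-s$. Both are continuous semi-algebraic functions of
$(w,\veps)$. For $\veps>0$ we have $t=s/\sqrt{s^2+\veps^2}$, and $w\mapsto s$ is a bijection of $\R$.
For $\veps=0$ we have $(s,t)=(0,w)$ if $|w|\le1$, and $t=\mathrm{sign}\,s$ otherwise.

Define $\rho_\veps:J_{m-1}\times\R^n\times\R\to J_m$ as follows. The jet $\rho_\veps(\sigma',v,w)$ arises from
$\sigma'$ by replacing its first inequality entry $(a,\alpha)$ by the two entries
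\[
a_{1,2}:=a-tv\pm v,\qquad\alpha_{1,2}:=\alpha-\sqrt{s^2+\veps^2}\pm s .
\]
Then $v=\frac12(a_1-a_2)$, $s=\frac12(\alpha_1-\alpha_2)$ and
\begin{equation}\label{eq:merge}
a=\tfrac{1+t}2\,a_1+\tfrac{1-t}2\,a_2,\qquad\alpha=\tfrac12(\alpha_1+\alpha_2)+\sqrt{s^2+\veps^2}.
\end{equation}
Since $|t|\le1$, the mapping $\rho_\veps$ is proper, also jointly in $\veps$. For $\veps>0$ it is a
homeomorphism; this will be used in Section \ref{sec:proof3}.

Let $\rho$ be the restriction of $\rho_0$ to $\tilde X:=X_{m-1}\times\R^{n+1}$. We verify that
$\rho:\tilde X\to X_m$ satisfies the assumptions of Theorem \ref{th:collapse}, with centers that have the same
symbol as their images. This proves the lemma. By the induction hypothesis, the germ of $\tilde X$ at a point
depends only on the symbol.

For $\veps=0$ we have $\alpha=\max(\alpha_1,\alpha_2)$. So $\rho_0$ changes neither feasibility nor $k$ and
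$\bar a_0$. Let $\sigma\in J_m$ be feasible. If $\alpha_1\ne\alpha_2$, then $\rho_0^{-1}(\sigma)$ is one point,
with the same set $P$ as $\sigma$. If $\alpha_1=\alpha_2$, it is a segment parametrized by $t\in[-1,1]$. Write
$P_t$ for the corresponding convex hulls. If $\alpha_1=\alpha_2<0$, then $P_t=P$ for all $t$. In these cases
the symbol is constant on $\rho_0^{-1}(\sigma)$ and equals that of $\sigma$.

Let $\alpha_1=\alpha_2=0$. By (\ref{eq:merge}) we have $P=\bigcup_tP_t$. In view of (\ref{eq:crit}), it follows
in all cases that $\rho$ maps $\tilde X$ onto $X_m$ and the mark onto the mark. Moreover, for a closed convex set
$S$, the set
\[
T(S):=\{t\in[-1,1]\mid P_t\cap S\ne\emptyset\}
\]
is a closed interval, possibly empty. To see this, consider the compact convex set of all weights $\nu$ for which
the convex combination $\sum\nu_i\bar a_i$ of the active classes lies in $S$. If it contains a point with
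$\nu_1=\nu_2=0$, then $T(S)=[-1,1]$. Otherwise $T(S)$ is its image under the continuous function
$(\nu_1-\nu_2)/(\nu_1+\nu_2)$.

Now let $\sigma\in X_m$. The fiber $\rho^{-1}(\sigma)$ is $[-1,1]$ or $T((-\infty,0]\bar a_0)$, so it is an
arc or a point. Consider the nested intervals
\[
T_0:=T(\{0\})\ \subset\ T_1:=T(\R\bar a_0)\ \subset\ [-1,1],
\]
and choose $t_0$ in the first one that is nonempty. By the table, $t_0$ has the same symbol as $\sigma$. In
particular it belongs to the fiber. The symbol is constant on $T_0$ and on $[-1,1]\setminus T_1$. It is locally
constant on $T_1\setminus T_0$, because there the closed sets $T([0,\infty)\bar a_0)$ and
$T((-\infty,0]\bar a_0)$ are disjoint. A point that moves slightly towards $t_0$ stays in whichever of the three
sets $T_0$, $T_1\setminus T_0$, $[-1,1]\setminus T_1$ contains it. Hence $t_0$ is a center.
\QED

\noindent{\em Proof of Theorem \ref{th:main}.}
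Choose a finite semi-algebraic Whitney stratification of $X_m$ with connected strata, such that $X_m^\SP$ is a
union of strata and the symbol is constant on each stratum \cite{BCR}. Let $\calc$ consist of the data for which
$\jmath$ is transversal to all strata. As $X_m$ is closed, $\calc$ is $C^2$-open and $C^\infty$-dense by the jet
transversality theorem \cite{JJT2}.

We use the following consequence of Thom's isotopy lemma, see \cite[Section 2]{G2}. Let $Z$ be a stratum of
codimension $c$ in $J_m$, and let $S$ be an affine subspace through any point $z\in Z$ that is complementary to
$T_zZ$. If a mapping $\R^b\to J_m$ is transversal to all strata, then the inverse image of $X_m$, at any
point mapped into $Z$, is locally homeomorphic to $((X_m\cap S)\times\R^{b-c})_{(z,0)}$, stratum by stratum.
Applied to the identity and to $\jmath$, this shows that $\SP$ is dense in $\jmath^{-1}(X_m)$. Thus
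$\CSP=\jmath^{-1}(X_m)$ for data from $\calc$.

Let $Z$ be the stratum containing $\jmath(\bar x,\bar y)$. We claim that
\begin{equation}\label{eq:codim}
c\ge n+q .
\end{equation}
The equation $\beta=0$ and the corank contribute $m_=+Nk$ to the codimension. An active inequality contributes
$1$, and $\bar a_0=0$ contributes $N$. For the types III and V, the class $\bar a_0$ lies in the span of $i$
independent active classes for some $i$, which contributes $i+(N-i)=N$. If $0\in P$, then by Carath\'eodory's
theorem some $i$ active classes have rank $i-1$, which contributes $i+(N-i+1)=N+1$. In each row of the table
these numbers add up to $m_=+q+d$. This proves (\ref{eq:codim}). Transversality gives $c\le n+p$, so $q\le p$.

Apply (F3) to a linear mapping $J_m\to\R^{\dim Z}$ that is a local diffeomorphism on some open part of $Z$.
We obtain $z$ and $S$ as above such that, semi-algebraically,
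\[
((X_m\cap S)\times\R^{\dim J_m-c})_{(z,0)}\cong(X_m)_z\cong(\caln_\omega\times\R^{\dim J_m-n-q})_0 .
\]
The second isomorphism is Lemma \ref{lem:jet}. Adding factors $\R$, or cancelling them by
Lemma \ref{lem:cancel}, we get
\[
((X_m\cap S)\times\R^{n+p-c})_{(z,0)}\cong(\caln_\omega\times\R^{p-q})_0 .
\]
The left-hand side, with its mark, is homeomorphic to $(\CSP,\MF)_{(\bar x,\bar y)}$.

For the converse, let $\omega$ be admissible with $q\le p$. Setting superfluous constraints equal to $-1$, we may
assume $m\le1$. Only the origin of $\caln_\omega$ has symbol $\omega$. By the first part of the proof of
Lemma \ref{lem:jet}, the jets with symbol $\omega$ therefore form a manifold $Z_\omega$ of codimension $n+q$.
Choose $\sigma\in Z_\omega$ and a multiplier $(\mu,\lambda)$. Choose quadratic functions of $x$ with jet $\sigma$
at $x=0$ such that the Lagrangian of this multiplier has the identity as its Hessian.

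Let the columns of $W$ be the gradients of the active constraints, including the equalities, together with $a_0$ if
$\mu_0\ne0$. Suppose that $D_x\jmath(0)\xi$ is tangent to $Z_\omega$. The active constraints vanish on $Z_\omega$,
so $\xi$ is orthogonal to their gradients, and hence to all columns of $W$. The rank of $W$ is constant on
$Z_\omega$, so the derivative of $W$ along $\xi$ maps $\ker W$ into the range of $W$. It maps the multiplier to
$\xi$. Hence $\xi=0$. The variables $x$ thus supply $n$ directions normal to $Z_\omega$. We obtain the remaining $q$
by adding affine functions of $x$ with coefficients linear in $y$. The resulting transversal intersection with
$Z_\omega$ persists under small perturbations, and $\calc$ is open and dense.
\QED

\section{Proof of Theorem \ref{th:class}}\label{sec:proof2}

Let $X:=X_1\times\R^j$, with $j\ge0$ arbitrary. After multiplication by a common Euclidean factor, any two germs
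in Theorem \ref{th:class} become germs of such a set. Homeomorphisms in this section need not respect marks, and
``manifold'' means topological manifold with possibly empty boundary.

Let $X^\ell$ be the set of points of level at least $\ell$. Put $c_\theta:=(1-\theta)a_0+\theta a$.
A feasible jet belongs to $X^\ell$ if and only if
\begin{equation}\label{eq:level}
\dim\ker\,(c_\theta\,|\,B)\ge\ell+1\quad\mbox{for some }\theta\in[0,1]\mbox{ with }\theta\alpha=0 .
\end{equation}
So $X^\ell$ is closed. The reduction in the first part of the proof of Lemma \ref{lem:jet} preserves
(\ref{eq:level}). We may therefore compute $X^\ell$ inside the normal forms, suppressing Euclidean factors.

\begin{lemma}\label{lem:sing}
$X^{\ell+1}$ is exactly the set of points of $X^\ell$ near which $X^\ell$ is not a manifold. The boundary of
$X^\ell\setminus X^{\ell+1}$ consists of its points of the types II, III, VII and VIII.
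\end{lemma}
\proof
First take a point of level $\ell$. For the types I--III we have $k=\ell+1$ and $c_\theta\ne0$, so (\ref{eq:level})
says that $B=c_\theta b^\top$ with $b\in\R^k$. For the types IV--VIII we have $k=\ell$, so it says that $B=0$ and
$c_\theta=0$. This gives the following homeomorphic images of $X^\ell$.
\begin{equation}\label{eq:models}
\begin{array}{c|l|l}
\mbox{type}&\mbox{coordinates}&\mbox{image}\\ \hline
\mathrm{I}&b&\R^k\\
\mathrm{II}&b,\ \ w=\theta\|b\|+\alpha&\{w\le\|b\|\}\\
\mathrm{III}&u,\ b,\ \ w=\theta\|u\|\,\|b\|+\alpha&\{w\le\|u\|\,\|b\|\}\\
\mathrm{IV,\ V}&\mbox{none}&\mbox{a point}\\
\mathrm{VI}&w=\|a_0\|+\alpha&\R\\
\mathrm{VII}&w=\|a\|&[0,\infty)\\
\mathrm{VIII}&v=a-a_0,\ \ w=\|a_0\|+\alpha&\{w\le\|v\|\}
\end{array}
\end{equation}
Wherever $w$ appears, $\alpha=\min(w,0)$. For type III, the first row of $B$ is $b^\top$, and the remaining block
is the nonnegative multiple of $ub^\top$ with norm $\max(w,0)$; this gives the continuous inverse. Type II is
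analogous, with $b^\top$ the sum of the first two rows. For type VIII, $a_0$ is the nonpositive multiple of $v$ with
norm $\max(w,0)$. All images are manifolds, and the origin lies on the boundary as asserted.

It remains to show that $X^\ell$ is a manifold at no point of $X^{\ell+1}$. The points of corank $\ell+1$ and of
type IV or V are dense in $X^{\ell+1}$. Indeed, if the corank exceeds $\ell+1$, a small change of $B$ lowers it to
$\ell+1$ and puts $a_0$ into the range of $B$. Moreover, points of the types VI--VIII are limits of points of type V
with the same corank. Since the non-manifold points form a closed set, it suffices to treat the types IV and V with
$k=\ell+1$. Here $k\ge1$ and $N\ge2$.

Let $Y$ be the part of the normal form that belongs to $X^\ell$. It is given by
$\mathrm{rank}(c_\theta|B)\le1$. We show that $Y$ has dimension $N+k$ at $0$, but that $H^i(Y,Y\setminus0)\ne0$ for
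some $i<N+k$, with coefficients in $\mathbb Z/2$. Then no product of $Y$ with a Euclidean space is a manifold at
the origin.

For type IV, $Y$ consists of the $N\times(k+1)$ matrices of rank at most one. It is the cone over
$(S^{N-1}\times S^k)/\{\pm1\}$, which has a connected double cover. So $H^2(Y,Y\setminus0)\ne0$, and $2<N+k$.

For type V we have $c_\theta=(1-2\theta,\theta u)$. The set $Y$ is invariant when $u$, $\alpha$ and the first row of
$B$ are multiplied by $\tau>0$ and the other rows by $\tau^2$. Hence $H^*(Y,Y\setminus0)=H_c^*(Y)$. For $u\ne0$ the
vectors $a_0$ and $a$ are independent. As for type II, the open set $Y\cap\{u\ne0\}$ is therefore homeomorphic to
\[
(\R^{N-1}\setminus0)\times\{(b,w)\mid w\le\|b\|\}.
\]
It has dimension $N+k$, and its compactly supported cohomology vanishes, since the second factor is a closed
half-space. The complement is
\[
Y\cap\{u=0\}=\{\alpha\le0,\ B=e_1b^\top\}\cup\{\alpha=0,\ \mathrm{rank}\,B\le1\}.
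\]
The first of these two sets is again a closed half-space. Removing it leaves the set $R$ of matrices of rank one whose
range differs from $\R e_1$. This is a nonempty manifold without boundary of dimension $N+k-1$. The exact sequences
of compactly supported cohomology give $H_c^{N+k-1}(Y)=H_c^{N+k-1}(R)\ne0$.
\QED

Assertion (i) follows from Theorem \ref{th:main} and the case $\ell=0$ of the lemma, where the images in
(\ref{eq:models}) are the normal forms themselves and have dimension $q$. Note that on level $0$ the types II, III,
VII, VIII are exactly those with an active inequality and without MFCQ.

By the lemma and induction on $\ell$, every homeomorphism between open subsets of $X$ preserves all sets $X^\ell$.
This proves (ii).

Such a homeomorphism also preserves the closure $E$ of the boundary of $X^0\setminus X^1$. We have $\alpha=0$ on $E$.
Conversely, if $\alpha=0$ and $k\ge1$, a small change of $B$ makes it injective with $a$ in its range. This produces a
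point of level $0$ and type VII or VIII. Thus, for $\ell\ge1$, the set $X^\ell\cap\{\alpha<0\}=X^\ell\setminus E$ is
preserved as well. Call its points {\em inactive}. By (\ref{eq:models}), a point of level $\ell\ge1$ is
\begin{itemize}
\item of type I or IV if and only if it is inactive;
\item otherwise, if it is an interior point of $X^\ell$, of type VI or V according as it is or is not a limit of
inactive points;
\item of type VII if and only if it is a boundary point of $X^\ell$ and not a limit of inactive points.
\end{itemize}
The points of the types II, III and VIII form the set of those boundary points that are limits of inactive points.
In (\ref{eq:models}) this set is given, respectively, by
\[
w=0=\|b\|,\qquad w=0=\|u\|\,\|b\|,\qquad w=0=\|v\| .
\]
For type III it is not a manifold, since its local cohomology has total rank two. For type II it is a manifold of
codimension $\ell+2$ in $X^\ell$, and for type VIII a manifold of codimension $\ell+d+1$. This proves the ``only if''
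part of (iii).

It remains to verify the two coincidences. In the normal form of type I and corank $\ell+1$, the first row of $B$ is
unrestricted. The other rows form a $(d+\ell)\times(\ell+1)$ matrix with dependent columns. This is the normal form of
type IV and corank $\ell$, times $\R^{\ell+1}$.

Finally let $d=1$. With $\Delta_0:=\det(a_0|B)$ and $\Delta_1:=\det(a|B)$, each normal form is
\begin{equation}\label{eq:det}
\{\alpha\le0,\ \Delta_0=0\}\ \cup\ \{\alpha=0,\ \Delta_0\Delta_1\le0\}.
\end{equation}
For type II and corank $\ell+1$, let $r_1,\dots,r_{\ell+2}\in\R^{\ell+1}$ be the rows of $B$. Then
$\Delta_0=\det(r_2,r_3,\dots,r_{\ell+2})$ and $\Delta_1=\det(-r_1,r_3,\dots,r_{\ell+2})$. Taking $r_2$, $-r_1$ and
$(r_3,\dots,r_{\ell+2})$ as new $a_0$, $a$ and $B$ yields the normal form of type VIII and corank $\ell$.
\QED

\noindent{\em Proof of Corollary \ref{cor:mani}.}
The least value of $q$ on the levels $\ell\ge1$ is $d+2$. It is attained by type IV with $k=1$, which is admissible
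whenever $m_=\ge1$. Now use Theorem \ref{th:main}, Theorem \ref{th:class}(i) and (\ref{eq:codim}).
\QED

\section{Proof of Theorem \ref{th:global}}\label{sec:proof3}

It suffices to pass from $m\ge2$ to $m-1$ inequalities while keeping the total feasible set compact. The
{\em $\veps$-merged} data arise on replacing $g_1,g_2$ by the Chen--Harker--Kanzow--Smale smoothing of their maximum,
\[
G_\veps:=\tfrac12(g_1+g_2)+\sqrt{\tfrac14(g_1-g_2)^2+\veps^2}\ \ge\ \max(g_1,g_2).
\]
For $\veps>0$, the gradient and the value of $G_\veps$ are given by (\ref{eq:merge}). In the notation of the proof of
Lemma \ref{lem:jet}, the set
\[
\calz:=\{(\rho_\veps(\tilde x),\veps)\mid\tilde x\in\tilde X,\ \veps\in[0,1]\}\subset J_m\times[0,1]
\]
is a copy of the cylinder of $\rho$. By Theorem \ref{th:collapse}, its slice $\veps=0$ is locally collared.

Let $\Omega\subset\R^{n+p}$ be a closed ball with the total feasible set in its interior. Approximate the data in
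$C^2(\Omega)$ by polynomials. For $c\in J_m$, add to these the affine functions of $x$ whose jet at $x=0$ is $c$.
Call the resulting data $F_c$ and their jet extension $\jmath_c$. If the approximation is close and $c$ is small, then
all data on the segment from $(f,g,h)$ to $F_c$ are transversal to the stratification on $\Omega$ and have no feasible
point near $\partial\Omega$. By Thom's isotopy lemma \cite{GWPL}, the pair
$\Omega\cap\jmath_c^{-1}(X_m,X_m^\MF)$ is homeomorphic to the given pair $(\CSP,\MF)$.

The mapping $(x,y,c)\mapsto(x,y,\jmath_c(x,y))$ is a polynomial automorphism. Hence the space
\[
Y:=\{(x,y,c,\veps)\mid(\jmath_c(x,y),\veps)\in\calz\}
\]
is isomorphic to $\R^{n+p}\times\calz$, and its slice $\veps=0$ is locally collared. Add this slice to the marks and
apply (F3) to the projection onto $c$. By cancellation, for almost all $c$, the slice $\veps=0$ of the fiber $Y_c$ is
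locally collared in $Y_c$.

For fixed $\veps>0$, the jet of the $\veps$-merged data of $F_c$ is a submersion in the variables $(x,y,c)$. By Sard's
theorem, for almost all $c$, it is transversal to the stratification of $X_{m-1}$ for all
$\veps\in\{1,\frac12,\frac13,\dots\}$. Fix a small $c$ with both properties.

The part of $Y_c$ over $\Omega$ is compact and has no point over $\partial\Omega$. By Lemma \ref{lem:collar}, its slice at
a small $\veps$ from the above sequence is isomorphic to its slice at $0$. The former slice is the pair $(\CSP,\MF)$ of the
$\veps$-merged data of $F_c$ on $\Omega$.

Finally, use a cutoff function in a thin shell inside $\partial\Omega$ to pass from these data to the $\veps$-merged data of
$(f,g,h)$. On the shell, $\max_{i,j}(g_i,|h_j|)$ has a positive lower bound. So no feasible point is created, provided
that the approximation error, $c$ and $\veps$ are small. The resulting data are defined on $\R^{n+p}$, belong to $\calc$,
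and have a compact total feasible set.
\QED

\section{Final Remarks}

The cone over a torus found in \cite{G2} is the normal form of type IV with $d=k=1$. With an inequality constraint there
is exactly one further singularity for $d=1$ and $p=3$.

\begin{example}
Let $n=2$, $p=3$ and
\[
f=x_1,\qquad g_1=-x_1+y_1x_2,\qquad h_1=x_1^2+x_2^2+y_2x_1+y_3 .
\]
The functions $u=y_1$, $\alpha=g_1$, $(b_1,b_2)=D_xh_1$ and $h_1$ are global coordinates on $\R^5$. In them, $\CSP$ is the
normal form of type V with $k=1$. By (\ref{eq:det}) it equals
\[
\{\alpha\le0,\ b_2=0\}\cup\{\alpha=0,\ b_2(b_2+ub_1)\ge0\}.
\]
Its link arises from a $2$-sphere by deleting four lunes along the equator and attaching a disc along the equator. This is
an orientable surface with Euler characteristic $-1$ and one boundary circle. So $\CSP$ is the cone over a torus with one hole.
\end{example}

\begin{remark}\label{rem:d}
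If $m_=\ge n$, every feasible pair has a multiplier. For generic data, $\CSP$ is then the total feasible set, a manifold with
corners of dimension $n+p-m_=$.
\end{remark}

\begin{remark}
Theorems \ref{th:main} and \ref{th:global} concern the sets $\CSP$, $\MF$ and $\SP\setminus\MF$. Unlike the isomorphisms of
\cite{G2}, our homeomorphisms do not preserve the active index sets, and they need not preserve $\SP\cap\MF$. As in
\cite{G2}, they need not commute with the projection onto the parameter space.
\end{remark}

\end{document}
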